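# CP-Trim: Conformal Off-Policy Evaluation with No Coverage Loss and Minimax Optimal Excess Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal off-policy evaluation uses logged trajectories to predict how a new policy will perform. In a Markov decision process, the importance weight of the test trajectory is never observed. The CP-Gen method of Mandyam et al. (2026) estimates a substitute for it. Under smoothness and bounded-ratio assumptions, its guarantee allows a coverage loss of $\tilde O(n^{-1/(3d_s+5)})$ in state dimension $d_s$. We introduce CP-Trim, whose coverage is at least $1-\alpha$ in finite samples for every environment, every generative model and every pair of known policies. Under common support and continuous scores, if the trajectory weight $W$ satisfies $\mathbb E W^k\le M$ for some $k>1$, coverage exceeds $1-\alpha$ by at most

$$\Big(\tfrac{(k-1)^{k-1}}{k^k}(M-1)+o(1)\Big)\,n^{1-k}.$$

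The method uses neither $k$ nor $M$. We prove that both the rate and the constant are optimal among valid procedures whose output stabilizes as $n$ grows. We also find the exact constant for procedures that see only scores and weights. It is larger by the factor $(1-\alpha)^{1-k}$.

## 1 Introduction

Off-policy evaluation (OPE) assesses a target policy from data collected under a different behavior policy. A generative model can supply extra trajectories, but its errors must be accounted for. Mandyam et al. (2026) do this with CP-Gen, a conformal band for the difference between a real and a synthetic return.

Their main theorem guarantees coverage $1-\alpha-\Delta_w$, where $\Delta_w$ is the error of a nonparametric weight estimate. The bound on $\Delta_w$ needs Lipschitz policies, dynamics and weights, bounded policy ratios, and a density bounded above and below. It also deteriorates with dimension. With 17 state variables, the best tuning gives $\tilde O(n^{-1/56})$.

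Weights are estimated because weighted conformal prediction needs the weight of the test point. In a sequential problem, that weight depends on states that have not yet been visited. We determine what this missing weight costs. Our contributions are:

1. **We remove the coverage loss.** CP-Trim (Section 3) covers with probability at least $1-\alpha$, with no assumption on smoothness, weights or support.
2. **We bound its excess coverage by $O(n^{1-k})$**, simultaneously for all $k>1$ (Section 4.1). Its coverage given the calibration data converges at the root-$n$ rate when $k\ge2$.
3. **We prove a matching lower bound, including the constant** (Section 4.2). For $k=2$, the minimax excess is $(1+o(1))\sigma^2/(4n)$, where $\sigma^2$ bounds the variance of the weights.

## 2 Background

### 2.1 Problem setting

Consider a Markov decision process (MDP) with arbitrary state and action spaces and finite horizon $H$. A trajectory $\tau=(s_t,a_t,r_t)_{t\le H}$ has initial state $S=s_1$ and return $J(\tau)$. As in Mandyam et al. (2026), the behavior policy $\pi_b$ and target policy $\pi_e$ are known. We identify them with their densities with respect to a common measure.

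A generative model, fitted on separate data, produces a rollout $\tilde\tau$ of $\pi_e$ from $S$. Set

$$\Delta=J(\tau)-J(\tilde\tau),\qquad V=v(S,\Delta),$$

where $v$ is a fixed real-valued score. Examples are $v(s,\delta)=|\delta|$ and the quantile regression score of Romano et al. (2019). Taking $J(\tilde\tau)=0$ gives prediction of the return itself. An *instance* consists of the MDP, the policies, the generative model and the score.

We observe $n$ independent pairs $(\tau_i,\tilde\tau_i)$ with $\tau_i\sim\pi_b$. We write $\mathbb E$ for expectation over these data, and $Q$ for the law of a pair with $\tau\sim\pi_e$. The coverage of a possibly randomized band $\hat C$ is

$$\mathrm{Cov}_n=\mathbb P\big(\Delta\in\hat C(S)\big),$$

where the test pair is an independent draw from $Q$. Let $F(t)=Q(V\le t)$, with $F(-\infty)=0$ and $F(\infty)=1$.

### 2.2 Off-policy evaluation

Let $\rho_t=\prod_{u\le t}\pi_e(a_u|s_u)/\pi_b(a_u|s_u)$, with $\rho_0=1$, and let $W=\rho_H$. For every measurable $f\ge0$,

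$$\mathbb E[Wf(V)]\le \mathbb E_Q f(V). \tag{1}$$

Equality holds under common support, that is, when $\pi_e(a|s)>0$ implies $\pi_b(a|s)>0$.

### 2.3 Conformal prediction

Weighted conformal prediction (Tibshirani et al., 2019) takes a quantile of the calibration scores, weighted by the likelihood ratio and with extra mass for the test point. CP-Gen applies it with a local-average estimate of the likelihood ratio of $(S,\Delta)$. Under the assumptions listed in Section 1 and a moment bound of order $k\ge2$ on the estimated weights, Theorem 1 of Mandyam et al. (2026) gives

$$1-\alpha-\Delta_w\le \mathrm{Cov}_n\le 1-\alpha+\Delta_w+cn^{1/k-1},\qquad \Delta_w=\tilde O\big(n^{-1/2}\epsilon_s^{-3d_s/2}\epsilon_r^{-3/2}+\epsilon_s+\epsilon_r\big). \tag{2}$$

The upper bound requires scores without ties. It is printed there with $-\Delta_w$; we use the sign in Proposition 2 of Foffano et al. (2023), from which it is derived. Optimizing the radii $\epsilon_s,\epsilon_r$ gives $\Delta_w=\tilde O(n^{-1/(3d_s+5)})$.

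### 2.4 Related literature

**Conformal prediction for OPE.** Taufiq et al. (2022) and Foffano et al. (2023) prove bounds of the form (2), following Lei and Candès (2021). Zhang et al. (2023) obtain finite-sample validity in bandits with finitely many actions. Their sequential extension uses a weight that in general depends on the unknown dynamics.

When a bound on the weights is known, $\Delta_w$ can already be avoided, by substituting the largest ratio for the test weight (Kuipers et al., 2024) or by rejection sampling (Wan et al., 2025). Ek et al. (2023) instead substitute a quantile of the logged weights. Such a quantile does not detect target mass on trajectories too rare to be logged.

**Unbounded weights.** Off-policy confidence bounds for distribution functions (Chandak et al., 2021; Waudby-Smith et al., 2022) yield valid thresholds, and the latter need no bound on the weights. Their excess coverage, however, is at least of the order of the sampling error, which is $n^{-1/2}$ even for bounded weights. Wang and Goel (2026) clip learned weights and inflate the level by the estimated clipping bias plus a tolerance. Pournaderi (2026a,b) studies training-conditional coverage under covariate shift, where the ratio is a function of the observed test covariate. We know of no earlier result giving the rate $n^{1-k}$ or a lower bound for it.

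**Techniques we borrow.** Our leave-one-out argument follows conformal risk control (Angelopoulos et al., 2024). Counting the deletions needed to make a statistic fail comes from propose-test-release (Dwork and Lei, 2009). Estimating a reciprocal by a geometric series is a known Monte Carlo device (Booth, 2007). Randomizing to remove excess coverage goes back to smoothed conformal prediction (Vovk et al., 2005).

## 3 Methods

Write $\ell=1-\alpha$. For $n\ge3$, set

$$g=\frac{\alpha}{\log n},\qquad B=\lfloor\log^3n\rfloor,\qquad h=\Big\lfloor\frac{n}{2(B+1)\log n}\Big\rfloor,\qquad m=n-(B+1)h .$$

The *main sample* is $D=\{1,\dots,m\}$, and $D^-=D\setminus\{m\}$. The remaining data form batches $0,\dots,B$, each of size $h$. Note that $m\ge n/2$ and $m/n\to1$.

### 3.1 CP-Trim: calibration without the test weight

The method starts from an importance-weighted quantile and modifies it in three ways.

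**Tilting.** The known policies tell us how large the weight would have become under actions that were not taken. To use this information, define

$$d_t=(m-\rho_t)_+,\qquad \bar d_t=\mathbb E_{a\sim\pi_b(\cdot|s_t)}\Big(m-\rho_{t-1}\frac{\pi_e(a|s_t)}{\pi_b(a|s_t)}\Big)_+,\qquad X=m-(m-1)\prod_{t=1}^H\frac{d_t}{\bar d_t}, \tag{3}$$

with $0/0=1$. The product is the martingale in the multiplicative Doob decomposition of $d_t$. The variable $X$ acts as a capped version of $W$ whose mean is exactly one. For $i\in D$, put

$$\xi_i=1-(1-g)\frac{X_i-1}{m},\qquad W_i^*=\frac{W_i}{\xi_i},\qquad \Xi=\prod_{i\in D}\xi_i,\qquad w=\max_{i\in D}\frac{W_i^*}{m}. \tag{4}$$

The *weight-only variant* sets $X_i=1$, so that $W_i^*=W_i$ and $\Xi=1$. It is the easier case to follow, and tilting affects only the leading constant.

**Abstention.** For $I\subseteq D$, define

$$\hat F_I(t)=\frac1m\sum_{i\in I}W_i^*\mathbf 1\{V_i\le t\},\qquad q_I(u)=\inf\{t\in\mathbb R:\hat F_I(t)\ge u\}.$$

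Here $\inf\emptyset=\infty$, and $q_I(u)=-\infty$ for $u\le0$. The threshold $q_{D^-}(\ell)$ can undercover badly when a few trajectories carry most of the weight. We measure this by

$$N_I=\min\big\{|A|:A\subseteq I,\ \hat F_{I\setminus A}(\infty)<\ell\big\},$$

and return the whole line with a probability that decays geometrically in $N_{D^-}$.

**Trimming.** The resulting rule is conservative, and nearly all of its excess is the mean of an observable quantity $K\ge0$. Switching to a smaller threshold lowers coverage by an unknown amount $p$, so we would like to switch with probability $K/p$. We replace $1/p$ by an estimate $R$ whose mean never exceeds $1/p$.

> **Algorithm 1: CP-Trim**
>
> 1. Compute the scores, the weights, and the quantities in (3) and (4).
> 2. Set $T=q_{D^-}(\ell)$ and $T_0=q_{D^-}(\ell-2w-3g)$.
> 3. Set $\lambda=\ell^{N_{D^-}+1}$, $\ \theta=\min(\Xi,1)(1-\lambda)$, and $U=(1-\ell^{N_D})\big(\hat F_D(q_D(\ell))-\ell\big)$.
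> 4. Let $\psi(y)=\mathbf 1\{y>T_0\}-\theta\mathbf 1\{y>T\}$.
> 5. Let $Y_0$ be the mean of $W_i\mathbf 1\{V_i>T\}$ over batch $0$. For $j\ge1$, let $Y_j$ be the mean of $W_i(1-\psi(V_i))$ over batch $j$.
> 6. Set $K=\Xi U+(\Xi-1)_+(1-\lambda)Y_0$, $\ R=1+\sum_{j=1}^BY_1\cdots Y_j$, and $\kappa=\min(1,KR)$. If $h=0$, skip step 5 and set $K=\kappa=0$.
> 7. Let $\hat T$ equal $T_0$ with probability $\kappa$, $T$ with probability $(1-\kappa)\theta$, and $\infty$ otherwise.
> 8. Return $\hat C(s)=\{\delta:v(s,\delta)\le\hat T\}$.

*Remark (Why $n^{1-k}$ appears).* An observed weight $W_i$ signals about $W_i/n$ of coverage that the method should give back. It can do so unless this amount exceeds one. The leftover is about $\mathbb E(W-n)_+$, which is $O(n^{1-k})$ under a $k$-th moment bound.

### 3.2 Practical considerations

After the weights and the $X_i$ are computed, the algorithm takes $O(n\log n)$ time. For finite action spaces, $\bar d_t$ is a finite sum. The weight-only variant needs no such computation. The validity proof works for any $g\in(0,1)$ and any $B,h$ with $m\ge2$, and it also works with $\kappa=0$. The values above are chosen for the asymptotic analysis.

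## 4 Theoretical Results

Validity needs no assumptions beyond Section 2.1. The other results use the following ones.

**Assumption 1 (Common support).** If $\pi_e(a|s)>0$, then $\pi_b(a|s)>0$.

**Assumption 2 (No ties).** $F$ is continuous.

**Assumption 3 (Weight moment).** $\mathbb EW^k\le M$, where $k>1$ and $M>1$.

Let $\mathcal P_k(M)$ be the class of instances, of any horizon and dimension, that satisfy all three. Put

$$c_k=\frac{(k-1)^{k-1}}{k^k},\qquad \beta=\min\Big(\frac12,1-\frac1k\Big),\qquad \mathcal E_n=\sup_{\mathcal P_k(M)}\big(\mathrm{Cov}_n-(1-\alpha)\big).$$

All proofs are in Appendix A.

### 4.1 CP-Trim produces valid and tight prediction bands

**Theorem 1 (Coverage of CP-Trim).** Let $\alpha\in(0,1)$.

(a) For every instance and every $n\ge3$, both variants satisfy $\mathrm{Cov}_n\ge1-\alpha$.

(b) For all $k>1$ and $M>1$, CP-Trim satisfies

$$\limsup_{n\to\infty}n^{k-1}\mathcal E_n\le c_k(M-1).$$

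For the weight-only variant, the same holds with right side $c_k(M-1)(1-\alpha)^{1-k}$.

Marginal coverage can be exact for a useless band, such as one that equals $\mathbb R$ with probability $1-\alpha$ and is empty otherwise. The next result shows that the band actually returned is accurate.

**Theorem 2 (Accuracy of the returned band).** Both variants satisfy

$$\sup_{\mathcal P_k(M)}\mathbb E\,\big|F(\hat T)-(1-\alpha)\big|=O(n^{-\beta}).$$

The quantity $|F(\hat T)-(1-\alpha)|$ is also the target probability of the symmetric difference between $\hat C$ and the oracle band for the score $v$.

*Remark (Implications).* Compared with (2), the term $\Delta_w$ disappears from both sides, and $n^{1/k-1}$ is replaced by its $k$-th power. Our moment condition is on the trajectory weight, whereas that in (2) is on an estimated weight. The bounded-ratio assumption behind (2) implies Assumption 3 for every $k$. So under the hypotheses of (2), CP-Trim never undercovers, and its excess vanishes faster than any power of $n$.

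### 4.2 The excess coverage of CP-Trim is minimax optimal

A *procedure* maps the calibration data, measurably and possibly at random, to sets $\hat C(s)\subseteq\mathbb R$. It may use the policies and the generative model, and it need not threshold a score. It is *weight-only* if it sees the data only through $(S_i,\Delta_i,W_i)_{i\le n}$.

A procedure is *stable* if two independent runs $\hat C,\hat C'$, on independent samples, satisfy

$$\sup_{\mathcal P_k(M)}\mathbb P\big(\Delta\in\hat C(S)\,\triangle\,\hat C'(S)\big)\to0 .$$

This excludes the useless band above. Both variants of CP-Trim are stable by Theorem 2.

**Theorem 3 (Matching lower bounds).** Fix $\alpha\in(0,1)$, $k>1$ and $M>1$, and consider any stable procedure.

(a) If $\mathrm{Cov}_n\ge1-\alpha$ on $\mathcal P_k(M)$, then $\liminf_n n^{k-1}\mathcal E_n\ge c_k(M-1)$.

(b) If it is weight-only and $\mathrm{Cov}_n\ge1-\alpha$ on all instances satisfying Assumptions 1 and 2, then $\liminf_n n^{k-1}\mathcal E_n\ge c_k(M-1)(1-\alpha)^{1-k}$.

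Both bounds hold already for $H=2$, two actions and one initial state.

*Remark (Implications).* The competitor in part (a) may know $k$ and $M$, and may be invalid outside $\mathcal P_k(M)$. Thus adapting to the moments and remaining valid on every instance cost nothing to first order. Part (b) shows that, for methods valid without a moment bound, the intermediate states improve the constant by exactly the factor $(1-\alpha)^{k-1}$.

## 5 Conclusion

Conformal OPE with known policies does not require an estimated likelihood ratio. CP-Trim is valid on every instance, and its worst-case excess coverage $(c_k(M-1)+o(1))n^{1-k}$ is the smallest possible for a stable, valid method.

**Limitations and future work.** Like (2), our guarantee is marginal over the initial state and concerns a random return difference. It is not a confidence statement about the mean $V^{\pi_e}(s)$. The constant $M$ can grow exponentially with $H$, and we do not treat an unknown behavior policy. The method is randomized and may return an empty band or the whole line. The sharp constant is asymptotic, and we have not evaluated the method empirically.

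## A Proofs for Theoretical Results

Constants in $O(\cdot)$ and thresholds for "large $n$" depend only on $(\alpha,k,M)$. The notation $\tilde O$ also hides powers of $\log n$. We use three standard inequalities.

- **(I1)** For martingale differences $e_1,\dots,e_j$, we have $\|\sum_i e_i\|_k\le C_k\,j^{1-\beta}\max_i\|e_i\|_k$. This follows from the square-function inequality of Burkholder (1973).
- **(I2)** For independent $Z_i\ge0$, we have $\mathbb P(\sum Z_i\le\sum\mathbb EZ_i-x)\le\exp(-x^2/(2\sum\mathbb EZ_i^2))$ (Maurer, 2003).
- **(I3)** An average of $m$ i.i.d. variables in $[0,\Lambda]$ with mean at most one deviates from its mean by more than $x\le1$ with probability at most $2\exp(-mx^2/(3\Lambda))$. This follows from Bernstein's inequality.

### A.1 Supporting lemmas

**Lemma 4 (The tilt).** The variable in (3) satisfies $\mathbb EX=1$ and $\min(W,m)\le X\le m$. In both variants, $\mathbb E\xi_i=1$ and $g\le\xi_i\le1+1/m$. On $\mathcal P_k(M)$, $\|X\|_k\le2M^{1/k}$ and $\|\Xi-1\|_k=O(n^{-\beta})$.

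*Proof.* Each factor $d_t/\bar d_t$ has mean one given the history through $s_t$, so $\mathbb EX=1$. The conditional mean of $\rho_t$ is at most $\rho_{t-1}$, so Jensen's inequality gives $\bar d_t\ge d_{t-1}$.

Let $z_t=(m-1)\prod_{u\le t}d_u/\bar d_u$, so that $z_0=d_0$. Suppose $z_{t-1}\le d_{t-1}$. If $\bar d_t>0$, then $z_t\le d_t$. If $\bar d_t=0$, then $z_t=z_{t-1}=0$. By induction, $0\le m-X\le(m-W)_+$. The claims about $\xi_i$ follow.

On $\mathcal P_k(M)$, the variable $X-\min(W,m)$ lies in $[0,m]$ and has mean $\mathbb E(W-m)_+\le Mm^{1-k}$. Its $k$-th moment is therefore at most $M$, which bounds $\|X\|_k$.

Every product of distinct $\xi_i$ is at most $e$. So $\Xi-1$ is a sum of $m$ martingale differences bounded in absolute value by $e|X_i-1|/m$, and (I1) applies. In the weight-only variant, the last two sentences of the lemma are immediate. ∎

For a function $Z$ of the main sample, write $\mathbb E^*Z=\mathbb E[\Xi Z]$. This defines an equivalent probability measure under which the main sample is still i.i.d. Moreover,

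$$\mathbb E^*[W_i^*f(V_i)]=\mathbb E[Wf(V)]. \tag{5}$$

If $N_D=0$, then $U=0$. Otherwise $q_D(\ell)$ is finite and $\hat F_D(q_D(\ell))\ge\ell$. Hence $U\ge0$ always. Under Assumption 2, (1) shows that points of positive weight have distinct scores almost surely. The jumps of $\hat F_D$ are then at most $w$, so

$$\hat F_D(q_D(\ell))-\ell\le w\qquad\text{and}\qquad U\le w. \tag{6}$$

**Lemma 5 (Leave-one-out accounting).** Let

$$\sigma_n=\alpha-\mathbb E^*\big[(1-\lambda)(1-F(T))+U\big].$$

Then $\sigma_n\ge0$ on every instance. On $\mathcal P_k(M)$, $\sigma_n\le4e^{-cn/\log n}$ for some $c>0$ and all large $n$.

*Proof.* Write $N=N_D$ and $q=q_D(\ell)$. Note that $\sigma_n=\mathbb E^*[\lambda+(1-\lambda)F(T)-\ell-U]$.

The functions $\hat F_{D\setminus\{i\}}$ and $\hat F_D$ agree on $(-\infty,V_i)$. Also, $V_i\le q_I(\ell)$ holds exactly when $\hat F_I<\ell$ on that half-line. Therefore

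$$V_i\le q_{D\setminus\{i\}}(\ell)\iff V_i\le q. \tag{7}$$

By definition, $N-1\le N_{D\setminus\{i\}}\le N$. So $\lambda_i=\ell^{N_{D\setminus\{i\}}+1}$ lies in $[\ell^{N+1},\ell^N]$.

The pair $(\lambda,T)$ is independent of observation $m$. Using (1) and (5), and then exchangeability and (7),

$$
\begin{aligned}
\mathbb E^*[\lambda+(1-\lambda)F(T)]&\ge\mathbb E^*\big[\lambda+(1-\lambda)W_m^*\mathbf 1\{V_m\le T\}\big]\\
&=\mathbb E^*\Big[\frac1m\sum_{i\in D}\big(\lambda_i+(1-\lambda_i)W_i^*\mathbf 1\{V_i\le q\}\big)\Big]\\
&\ge\mathbb E^*\big[\ell^{N+1}+(1-\ell^N)\hat F_D(q)\big]=\ell+\mathbb E^*U .
\end{aligned}
$$

This proves $\sigma_n\ge0$.

On $\mathcal P_k(M)$, (1) is an equality, and the same symmetry gives $\mathbb E^*F(T)=\mathbb E^*\hat F_D(q)$. By (6),

$$\sigma_n\le\mathbb E^*\lambda+\mathbb E^*[\ell^Nw]\le\mathbb E^*\lambda+\frac1m\sum_{i\in D}\mathbb E^*\big[W_i^*\ell^{N_{D\setminus\{i\}}}\big]\le2\,\mathbb E^*\ell^{N_{D^-}}.$$

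To bound the last expression, take $b=(4M/\alpha)^{1/(k-1)}/g$ and $Z_i=\min(W_i^*,b)$. Then $\mathbb E^*Z_i^2\le b$, and

$$\mathbb E^*Z_i=\mathbb E\min(W_i,b\xi_i)\ge\mathbb E\min(W,bg)\ge1-\alpha/4 .$$

For $m\ge4/\alpha$, the sum $\sum_{i<m}Z_i$ has mean at least $m(1-\alpha/2)$. By (I2), it is at least $m\ell+m\alpha/4$ except with probability $e^{-\alpha^2m/(32b)}$. Each deletion lowers this sum by at most $b$, so on that event $N_{D^-}\ge m\alpha/(4b)$. Since $\ell\le e^{-\alpha}$,

$$\mathbb E^*\ell^{N_{D^-}}\le2e^{-\alpha^2m/(32b)}. \tag{8}$$

Finally, $b=O(\log n)$. ∎

Since $T_0\le T$, we have $0\le\psi\le1$. Define

$$p=\mathbb E_Q\psi(V)=1-F(T_0)-\theta(1-F(T))\ \ge\ F(T)-F(T_0).$$

Let $\mathcal G$ be the $\sigma$-field generated by the main sample and batch $0$. Both $K$ and $p$ are $\mathcal G$-measurable.

On $\mathcal P_k(M)$, (I1) gives a deterministic $\varepsilon=O(h^{-\beta})=\tilde O(n^{-\beta})$ such that, given the main sample, every $Y_j$ is within $\varepsilon$ of its mean in $L^k$.

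**Lemma 6 (Trimming).** On every instance, $\mathbb E[\kappa p\mid\mathcal G]\le K$. On $\mathcal P_k(M)$, for large $n$,

$$\mathbb E[K-\kappa p\mid\mathcal G]\le(K+g-p)_++Ke^{-gB}+g^{1-k}(2\varepsilon K/g)^k .$$

*Proof.* The first claim is trivial if $h=0$. Otherwise condition on $\mathcal G$. The variables $Y_1,\dots,Y_B$ are i.i.d., with mean $\mu\le1-p$ by (1). So $\bar R=\mathbb ER=\sum_{j=0}^B\mu^j$ satisfies $p\bar R\le1$. The first claim follows from $\kappa\le KR$.

If $p<g$, the second claim holds because $K\le(K+g-p)_+$. Now let $p\ge g$, and take $n$ large enough that $\varepsilon\le g/2$. Here $\mu=1-p$, so

$$1-p\bar R=(1-p)^{B+1}\le e^{-gB}.$$

Expanding the product around $\mu$ and using independence gives $\|Y_1\cdots Y_j-\mu^j\|_k\le(\mu+\varepsilon)^j-\mu^j$. Summing over $j$,

$$p\|R-\bar R\|_k\le p\Big(\frac1{p-\varepsilon}-\frac1p\Big)\le\frac{2\varepsilon}g .$$

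Since $\kappa p=KpR-(KpR-p)_+$,

$$\mathbb E[K-\kappa p]=K(1-p\bar R)+\mathbb E(KpR-p)_+ .$$

Using $p\bar R\le1$, we also have

$$(KpR-p)_+\le(K+g-p)_++\big(Kp|R-\bar R|-g\big)_+ .$$

Conclude with the inequality $(y-g)_+\le g^{1-k}y^k$ for $y\ge0$. ∎

**Lemma 7 (The part that cannot be trimmed).** Let $\Gamma=\Xi U+(\Xi-1)_++2g-p$. Uniformly on $\mathcal P_k(M)$,

$$\mathbb E\Gamma_+\le(1+g)\,\mathbb E(W-x_nm)_++o(n^{1-k}).$$

Here $x_n=(\ell-5g)/(\ell+g)\to1$ for CP-Trim, and $x_n=(\ell-3g)/(1+g)\to\ell$ for the weight-only variant.

*Proof.* Let $\Lambda=n/\log^7n$ and $Z_i=\max(W_i,X_i)$. By Lemma 4, $\mathbb EZ_i^k=O(1)$. Call $i\in D$ *heavy* if $Z_i>\Lambda$, and *light* otherwise.

*Step 1: a good event.* Let $\Omega_1$ be the event that at most one index is heavy. Let $\Omega_2$ be the event that

$$\sup_t\Big|\frac1m\sum_{i\text{ light}}W_i\mathbf 1\{V_i\le t\}-F(t)\Big|\le3g^2\qquad\text{and}\qquad\Big|\frac1m\sum_{i\text{ light}}X_i-1\Big|\le3g^2 .$$

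Both averages have bias at most $\mathbb E[Z_1\mathbf 1\{Z_1>\Lambda\}]=O(\Lambda^{1-k})=o(g^2)$. Apply (I3) with $x=g^2$ to the second average, and to the first at $\lceil g^{-2}\rceil$ equally spaced quantiles of $F$. By monotonicity in $t$,

$$\mathbb P(\Omega_2^c)=O\big(g^{-2}e^{-c\log^3n}\big).$$

By (6) and Lemma 4,

$$\Xi U\le\Xi w\le e\max_{i\in D}W_i/m. \tag{9}$$

Hence $\Gamma_+\le e\max_iW_i/m+4$, which is bounded in $L^k$. Hölder's inequality gives $\mathbb E[\Gamma_+\mathbf 1_{\Omega_2^c}]=o(n^{1-k})$. Summing over ordered pairs of heavy indices,

$$\mathbb E[\Gamma_+\mathbf 1_{\Omega_1^c}]\le m^2\,\mathbb E\big[(eZ_1/m+4)\mathbf 1\{Z_1>\Lambda\}\big]\,\mathbb P(Z_1>\Lambda)=\tilde O(n^{2-2k})=o(n^{1-k}).$$

*Step 2: estimates on $\Omega_1\cap\Omega_2$.* Put $(x,\zeta)=(W_i/m,\xi_i)$ if $i$ is heavy, and $(x,\zeta)=(0,1)$ if no index is heavy.

Light indices have $\xi_i=1+O(\Lambda/m)$, and $\Lambda/m=o(g^2)$. They also satisfy

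$$\sum_{i\text{ light}}(\xi_i-1)=O(g^2),\qquad\sum_{i\text{ light}}(\xi_i-1)^2=O(\Lambda/m).$$

Taking logarithms gives $\Xi=\zeta(1+O(g^2))$. In particular, $(\Xi-1)_+=O(g^2)$.

Removing one light index changes $\hat F_D$ by $O(\Lambda/m)$. So for $I\in\{D,D^-\}$, uniformly in $t$,

$$F(t)-O(g^2)\le\hat F_I(t)\le F(t)+x/\zeta+O(g^2). \tag{10}$$

Thus $q_D(\ell)\le T<\infty$ for large $n$. Note also that $x/\zeta\le w$.

*Step 3: the case $\ell-2w-3g>0$.* By (10), $F(T)\ge\ell-w-O(g^2)$. Applying (10) at $t<T_0$ and using continuity of $F$ gives $F(T_0)\le\ell-2w-3g+O(g^2)$. Therefore $p\ge w+3g-O(g^2)$.

Since $w<1/2$, we have $\Xi U\le w+O(g^2)$. So $\Gamma\le-g+O(g^2)<0$ for large $n$.

*Step 4: the case $\ell-2w-3g\le0$.* Now $T_0=-\infty$. Since $\theta\le\Xi$, we have $p\ge1-\Xi(1-F(T))$. By (10) and $q_D(\ell)\le T$,

$$U\le F(T)+x/\zeta-\ell+O(g^2).$$

The terms in $F(T)$ cancel in $\Xi U-p$. For large $n$, this leaves

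$$\Gamma\le\Xi x/\zeta+\alpha\Xi-1+2g+O(g^2)\le(1+g)x+\alpha\zeta-1+3g .$$

In the weight-only variant, $\zeta=1$ and the right side equals $(1+g)(x-x_n)$.

For CP-Trim, the bound $X\ge\min(W,m)$ gives $\zeta\le(1-x)_++g+1/m\le(1-x)_++2g$. So

$$\Gamma\le(\ell+g)x-\ell+5g\quad\text{if }x<1,\qquad\Gamma\le(1+g)x-1+5g\quad\text{if }x\ge1 .$$

Both bounds are at most $(1+g)(x-x_n)_+$, because $x_n\le(1-5g)/(1+g)$.

In all cases, $\Gamma_+\le(1+g)\sum_{i\in D}(W_i/m-x_n)_+$ on the good event. Taking expectations and adding the terms from Step 1 proves the lemma. ∎

### A.2 Proof of Theorem 1

Given the calibration data, the probability of miscoverage is

$$\kappa(1-F(T_0))+(1-\kappa)\theta(1-F(T))=\theta(1-F(T))+\kappa p .$$

By (1), the mean of $Y_0$ given the main sample is at most $1-F(T)$. Since $\min(\Xi,1)+(\Xi-1)_+=\Xi$,

$$\mathbb E\big[\theta(1-F(T))+K\big]\le\mathbb E^*\big[(1-\lambda)(1-F(T))+U\big]=\alpha-\sigma_n .$$

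This also holds when $h=0$, since then $K=0$. Therefore

$$\mathrm{Cov}_n-\ell\ \ge\ \sigma_n+\mathbb E[K-\kappa p], \tag{11}$$

with equality when Assumption 1 holds and $h\ge1$. Both terms on the right are nonnegative by Lemmas 5 and 6. This proves (a).

For (b), work on $\mathcal P_k(M)$ with $n$ large. By (9), $\|\Xi U\|_k\le e(mM)^{1/k}/m$. Given the main sample, $\|Y_0\|_k\le M^{1/k}$. With Lemma 4, these give

$$\|K\|_k=O(n^{-\beta}). \tag{12}$$

Let $\bar Y_0\le1$ be the conditional mean of $Y_0$. Then $K\le\Xi U+(\Xi-1)_++|\Xi-1|\,|Y_0-\bar Y_0|$, so

$$\mathbb E(K+g-p)_+\le\mathbb E\Gamma_++\mathbb E\big(|\Xi-1|\,|Y_0-\bar Y_0|-g\big)_+\le\mathbb E\Gamma_++g^{1-k}\varepsilon^k\|\Xi-1\|_k^k .$$

The factor $e^{-gB}$ decays faster than any power of $n$. So the equality case of (11), together with Lemmas 4–6 and (12), yields

$$\mathrm{Cov}_n-\ell\le\mathbb E\Gamma_++\tilde O(n^{-2\beta k}).$$

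Since $2\beta k=\min(k,2k-2)>k-1$, Lemma 7 gives

$$\mathrm{Cov}_n-\ell\le(1+g)\,\mathbb E(W-a)_++o(n^{1-k}),\qquad a=x_nm .$$

Maximizing $(y-a)/y^k$ over $y>a$ shows that $(y-a)_+\le c_ka^{1-k}y^k\mathbf 1\{y>a\}$. By Jensen's inequality,

$$\mathbb E[W^k\mathbf 1\{W\le a\}]\ge(1-Ma^{1-k})^k=1-o(1).$$

Hence $\mathbb E(W-a)_+\le c_ka^{1-k}(M-1+o(1))$. Finally, $a/n\to1$ for CP-Trim, and $a/n\to\ell$ for the weight-only variant. ∎

### A.3 Proof of Theorem 2

Step 7 of the algorithm gives $\mathbb E|F(\hat T)-F(T)|\le\mathbb E[\kappa p]+\mathbb E[1-\theta]$. We have $\mathbb E[\kappa p]\le\mathbb EK$ and $1-\theta\le\lambda+|\Xi-1|$. Also, any $[0,1]$-valued function $Z$ of the main sample satisfies $\mathbb EZ\le\mathbb E^*Z+\mathbb E|\Xi-1|$. Therefore

$$\mathbb E|F(\hat T)-\ell|\le\mathbb E^*|F(T)-\ell|+\mathbb E^*\lambda+3\,\mathbb E|\Xi-1|+\mathbb EK .$$

The last three terms are $O(n^{-\beta})$ by (8), Lemma 4 and (12).

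For the first term, note that $\hat F_{D^-}(t)<\ell$ for $t<T$, and that $\hat F_{D^-}(T)\ge\ell$ if $T<\infty$. Since $F$ is continuous, $|F(T)-\ell|\le\sup_t|\hat F_{D^-}(t)-F(t)|$, including when $T=\infty$.

By (5), $\mathbb E^*\hat F_{D^-}=(1-1/m)F$. Symmetrize, sort the scores, and apply Doob's $L^2$ maximal inequality to the resulting Rademacher sums. This gives

$$\mathbb E^*|F(T)-\ell|\le\frac1m+\frac4m\,\mathbb E^*\Big(\sum_{i\in D}(W_i^*)^2\Big)^{1/2}.$$

Let $j=\min(k,2)$, and split the sum according to whether $X_i\le m/2$. In that case $\xi_i\ge1/2$, so $\mathbb E^*[(W_i^*)^j\mathbf 1\{X_i\le m/2\}]\le2M$. Bound the Euclidean norm of this part by its $j$-norm, and that of the other part by its $1$-norm:

$$\frac1m\,\mathbb E^*\Big(\sum_{i\in D}(W_i^*)^2\Big)^{1/2}\le\frac{(2mM)^{1/j}}m+\mathbb E[W\mathbf 1\{X>m/2\}]=O(n^{-\beta})+O(n^{1-k}).$$

Since $k-1\ge\beta$, the theorem follows. ∎

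### A.4 Proof of Theorem 3

**The instances.** The initial state is fixed, and both policies take the same action there. The second state is a number $s\ge1$ with actions $\{0,1\}$, where $\pi_e(1|s)=1$ and $\pi_b(1|s)=1/s$. The synthetic return is zero and $v(s,\delta)=|\delta|$. These components are the same in all instances.

For $z\in(0,1)$, $L>1$ and a law $\nu$ with a density on $[0,1]$, put

$$\omega=\frac z{L-1+z},\qquad\eta=L\omega\in[z,1).$$

In the instance $\mathcal I(z,L,\nu)$, the second state is $L$ with probability $\eta$ and $1$ otherwise. Call a trajectory *rare* if it takes action $1$ in state $L$. Its return then has law $\nu$. All other returns are uniform on $[0,1]$.

Assumptions 1 and 2 hold, and $\mathbb EW^k=1-\eta+\omega L^k$. A logged trajectory is rare with probability $\omega$. Given that it is not rare, its weight is $0$ with probability $z$ and $1$ otherwise.

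Let $G(y)$ be the probability that $y\in\hat C(S)$, given that no calibration trajectory is rare. This function does not depend on $\nu$. For a weight-only procedure and fixed $z$, it does not depend on $L$ either. Write $\bar G=\int_0^1G$ and $\nu(G)=\int G\,d\nu$. Then

$$0\le\mathrm{Cov}_n-(1-\omega)^n\big[(1-\eta)\bar G+\eta\,\nu(G)\big]\le n\omega. \tag{13}$$

**Choice of parameters.** Fix $x>0$, and take $L=xn$ and $\omega=(M-1)L^{-k}$. This corresponds to $z=\omega(L-1)/(1-\omega)$. For large $n$, these instances belong to $\mathcal P_k(M)$ for every $\nu$, and

$$z\sim\eta=(M-1)x^{1-k}n^{1-k},\qquad n\omega=(M-1)x^{-k}n^{1-k}\to0 .$$

Pass to a subsequence that attains $\liminf n^{k-1}\mathcal E_n$. We may assume this limit is finite.

First take $\nu$ uniform, so that the test return is uniform. The unconditional inclusion probability of each $y$ is within $n\omega$ of $G(y)$. Validity and $\mathcal E_n\to0$ then give $\bar G\to\ell$, and stability gives $\int G(1-G)\to0$.

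Let $\nu_+$ have density $G/\bar G$, and let $\nu_-$ have density $(1-G)/(1-\bar G)$. Then

$$\nu_+(G)\to1,\qquad\nu_-(G)\to0,\qquad\nu_+(G)\ge\bar G,$$

where the last bound is the Cauchy–Schwarz inequality.

**Part (a).** Coverage on $\mathcal I(z,L,\nu_-)$ is at least $\ell$. Comparing it with coverage on $\mathcal I(z,L,\nu_+)$ through (13),

$$\mathcal E_n\ge(1-\omega)^n\eta\big(\nu_+(G)-\nu_-(G)\big)-n\omega=(M-1)n^{1-k}\big(x^{-k}(x-1)-o(1)\big).$$

At $x=k/(k-1)$, we have $x^{-k}(x-1)=c_k$.

**Part (b).** Keep $n$ and $z$ fixed, and apply validity to $\mathcal I(z,L',\nu_-)$ as $L'\to\infty$. The function $G$ is unchanged, while the corresponding parameters satisfy $\omega'\to0$ and $\eta'\to z$. So (13) gives

$$(1-z)\bar G+z\,\nu_-(G)\ge\ell .$$

Since $\eta\ge z$ and $\nu_+(G)\ge\bar G$,

$$(1-\eta)\bar G+\eta\,\nu_+(G)\ge(1-z)\bar G+z\,\nu_+(G)\ge\ell+z(1-o(1)).$$

Applying (13) to $\mathcal I(z,L,\nu_+)$ yields

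$$\mathcal E_n\ge(1-n\omega)\big(\ell+z(1-o(1))\big)-\ell=(M-1)n^{1-k}\big(x^{-k}(x-\ell)-o(1)\big).$$

At $x=\ell k/(k-1)$, we have $x^{-k}(x-\ell)=c_k\ell^{1-k}$. ∎
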